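# The Strength of Extensible Coinduction on Finitely Specified Codatatypes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Blanchette, Popescu, and Traytel, each well-behaved operation that a user registers strengthens the coinduction principle. This paper determines how far such extensions reach. We consider codatatypes with finitely many constructors of finite arity, and equations between well-behaved operations given by finitely many rules. A proof may introduce auxiliary codatatypes of the same kind and auxiliary functions. It may use equational logic, case analysis, and coinduction up to congruence on finite sets of equations.

We show that an equation has such a proof exactly when its arithmetization is provable in a standard theory of arithmetic. If all operations are well behaved and have no nested corecursive calls, the theory is VNC, which captures parallel feasible reasoning. With nested calls, it is the polynomial-time theory VP, or equivalently Cook's PV. If auxiliary functions need not be well behaved, it is primitive recursive arithmetic, and strictly more equations become provable.

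## 1 Introduction

Coinduction is the basic method for proving that two programs produce the same infinite value. In principle it is complete, since equality is a bisimulation. In practice, the bisimulation must be written down and checked. Users typically take the goal, perhaps with a few more equations, unfold both sides once, and try to finish by rewriting.

Blanchette, Popescu, and Traytel [3] made this method extensible. An operation is *well behaved* if one layer of its input suffices for one layer of its output. Once registered, such an operation may surround both corecursive calls and uses of the coinduction hypothesis. They report that the candidate bisimulation read off from the goal often succeeds. This raises a question: *Which equations can be proved in this way, if the user is free to make auxiliary definitions first?*

Existing results bound the answer from two sides.

- **Complete fragments.** Finite bisimulations up to congruence suffice for some decidable classes, such as context-free processes [7].
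- **Undecidability.** No effective calculus proves all valid equations between general stream specifications [18].

Neither says whether an ordinary mathematical proof of an equation can be replaced by unfolding and rewriting. The calculus looks too weak for that, since it has no quantifiers, no arithmetic, and no induction rule.

We give an exact answer for finite specifications. An equation $l=r$ has a natural arithmetization $\ulcorner l=r\urcorner$, stating that its sides agree on all truncated inputs. The equation is provable by coinduction if and only if this sentence is provable in the following theory:

| Permitted definitions | Theory |
|---|---|
| Well behaved, without nested calls | VNC (circuits of polylogarithmic depth) |
| Well behaved | VP (polynomial time) |
| Auxiliary functions need not be well behaved | PRA (primitive recursion) |

Three conditions delimit the result. Codatatypes have finitely many constructors of finite arity, so labels come from finite sets. The goal mentions only finitely specified well-behaved operations. Proofs may introduce auxiliary codatatypes and operations between them, so we use a many-sorted version of the framework.

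After some examples (Section 2), we define the calculus and state the main theorem (Section 3). The contributions are the following:

- We derive first-order logic, induction, and circuit evaluation from coinduction up-to, using a fixed library of well-behaved operations (Section 4).
- We extract models of bounded arithmetic from the calculus and use them to prove the first two characterizations (Section 5).
- We show that functions that are not well behaved raise the strength to exactly PRA (Section 6).
- We show that equations express every universally quantified bounded statement of arithmetic, which yields separation and independence results (Section 7).

## 2 Motivating Examples

### 2.1 Unfolding and Rewriting

Write $\beta::x$ for the bit stream with head $\beta$ and tail $x$. Sum and shuffle product modulo 2 are given by

$$(\beta::x)\oplus(\beta'::y)=(\beta+\beta')::(x\oplus y),$$
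$$(\beta::x)\otimes(\beta'::y)=\beta\beta'::\big(((\beta::x)\otimes y)\oplus(x\otimes(\beta'::y))\big).$$

Let $E=\{x\oplus y=y\oplus x,\ x\otimes y=y\otimes x\}$. After a case split on $x$ and $y$, the two sides of each equation have the same head, and their tails are equal by rewriting with $E$. This proves both laws.

### 2.2 Auxiliary Operations as Logic

Level $n$ of an infinite binary tree of bits is a subset of $\{0,1\}^n$. The operation

$$\mathsf{any}(\mathsf{Node}(\beta,x_0,x_1))=\beta::(\mathsf{any}\,x_0\vee\mathsf{any}\,x_1)$$

returns the stream whose $n$th entry tells whether this subset is nonempty. It is a well-behaved existential quantifier.

With a few such operations, a first-order sentence becomes a stream of truth values, one per level. Take the sentence "if $x$ is nonempty, it has a least element." The tail of its stream makes the same claim about two copies of a level placed side by side. That claim follows from the instances for $x_0$ and $x_1$. Coinduction thus proves an induction principle.

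### 2.3 Slowing Down a Goal

Consider

$$\mathsf{slow}(\beta::y)=\beta::0::\mathsf{slow}\,y,\qquad \mathsf{everyOther}(\beta::y)=\beta::\mathsf{everyOther}(\mathsf{tail}\,y).$$

Only the first function is well behaved. Still, coinduction proves $\mathsf{everyOther}(\mathsf{slow}\,x)=x$, so $l=r$ follows from $\mathsf{slow}\,l=\mathsf{slow}\,r$. Entry $n$ of the goal has moved to depth $2n$, where auxiliary trees have more room for computation. Iterating this device accounts for the whole gap between VP and PRA.

## 3 Extensible Coinduction

### 3.1 States

A *declaration* consists of finitely many sorts, each with a nonempty finite list of constructors $c:s_1\times\dots\times s_m\to s$. A sort denotes its set of finite and infinite well-sorted constructor trees.

A *state* $\Sigma$ adds finitely many sorted operation symbols. For each symbol $f$ and each choice of constructors for its arguments, it has one rule

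$$f(c_1(\bar y_1),\dots,c_k(\bar y_k))=c(t_1,\dots,t_m).\tag{1}$$

The variables $\bar y$ are distinct, and the $t_j$ are $\Sigma$-terms over them. The operations include the constructors, whose rules are trivial, and an identity for each sort, with $\mathsf{id}(c(y_1,\dots,y_m))=c(\mathsf{id}\,y_1,\dots,\mathsf{id}\,y_m)$.

These are finite, many-sorted versions of the corecursion states of [3, Section 3.3], that is, finite GSOS specifications [26]. The rules determine the operations uniquely, and we call these operations *well behaved*. An *extension* adds sorts and operations while keeping the existing constructor lists and rules.

A state is *incremental* if its symbols can be divided into rounds $0,1,\dots$ with the following property. In the rules for round $i$, the terms $t_j$ use only symbols of rounds $\le i$, and no symbol of round $i$ occurs inside an argument of a symbol of round $i$. Registration as in [3, Section 3.6] respects this condition.

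On top of a state, one may define finitely many *general functions*, one after another. A general function $g$ has one equation $g(c_1(\bar y_1),\dots,c_k(\bar y_k))=t$ for each choice of constructors. Call a term over $\bar y$ *earlier* if it uses only the state and previously defined functions. Then $t$ must have one of two forms:

- an earlier term;
- $c(t_1,\dots,t_m)$, where each $t_j$ is built by operations of the state from earlier terms and from calls $g(\bar s)$ with earlier arguments.

The first form gives selectors such as $\mathsf{tail}$. The second is top-guarded corecursion up-to and gives $\mathsf{everyOther}$.

### 3.2 The Calculus

A *case split* $\gamma$ substitutes a term $c(x_1,\dots,x_m)$ for each variable $x$, where $c$ is a constructor and all the variables introduced are distinct. Up to renaming, an equation has finitely many case splits. The *theorems* are generated by three rules.

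**Equations.** The defining equations are theorems, and theorems are closed under equational logic, including substitution.

**Cases.** If $l\gamma=r\gamma$ is a theorem for every $\gamma$, so is $l=r$.

**Coinduction up-to.** Let $E$ be a finite set of equations. Let $\equiv_E$ be the least equivalence that contains the theorems and the substitution instances of $E$ and is compatible with the operations of the state. Suppose that for each $l=r$ in $E$ and each $\gamma$ there are theorems

$$l\gamma=c(l_1,\dots,l_m),\qquad r\gamma=c(r_1,\dots,r_m)$$

with $l_j\equiv_E r_j$ for all $j$. Then all equations of $E$ are theorems.

The last rule is the principle of [3, Section 3.7], applied to a finite union of canonical candidates. General functions may not surround the hypothesis.

For a term $t$ of the state, the rules (1) yield a theorem $t\gamma=c(\partial_1t,\dots,\partial_mt)$, the *unfolding* of $t$. A variable $x$ unfolds to $x\gamma$. To unfold $f(\bar s)$, unfold the arguments and apply the matching rule. The *children* $\partial_jt$ depend on $\gamma$, which we leave implicit.

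### 3.3 Theories of Arithmetic

We use the two-sorted theories of Cook and Nguyen [9]. Their objects are numbers and finite sets of numbers, called strings. A $\Sigma^B_0$ formula has only bounded number quantifiers. A $\forall\Sigma^B_0$ sentence is the universal closure of such a formula. A $\Sigma^B_1$ formula prefixes bounded existential string quantifiers to a $\Sigma^B_0$ formula.

- $\mathrm V^0$ has basic axioms for $0,1,+,\cdot,\le$ and strings, and $\Sigma^B_0$ comprehension.
- VP adds that every monotone circuit, with unbounded fan-in and topologically numbered gates, has an evaluation.
- VNC instead adds, for each $k$, that such a circuit has an evaluation if it has at most $a$ gates arranged in at most $|a|^k$ layers. Here $|a|$ is the binary length of $a$.

Under the usual translations, VP has the same $\forall\Sigma^B_0$ theorems as Cook's PV and Buss's $S^1_2$ [6, 8, 9]. Elementary arithmetic EA and first-order primitive recursive arithmetic PRA interpret VP by reading strings as numbers.

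Call $n$ *small* if $2^n$ exists. We use the following standard properties of $T\in\{\mathrm{VNC},\mathrm{VP}\}$ (see [9, Chapters VIII and IX]). Functions with provably total $\Sigma^B_1$ graphs can be added conservatively and used in $\Sigma^B_0$ comprehension and induction. They are closed under composition, and under a small number of iterations with polynomially bounded values. For VNC, iteration stacks one copy of the function's circuit per step, which multiplies the depth by a logarithm.

These properties justify *proof by descent*. Let $\psi(n,\bar X)$ be $\Sigma^B_0$ in such functions, where $\bar X$ has length $2^{O(n)}$. Suppose that $T$ proves $\psi(0,\bar X)$ and derives $\psi(n+1,\bar X)$ from finitely many instances $\psi(n,G_i(n,\bar X))$ with definable $G_i$. Then $T$ proves $\psi(n,\bar X)$ for all small $n$. Indeed, from a counterexample one can pass $n$ times to the first failing instance, and $\Sigma^B_0$ induction gives a counterexample at $0$.

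### 3.4 Arithmetization

Fix $A\ge2$ larger than all constructor arities of $\Sigma$. Identify words of length $n$ over $\{0,\dots,A-1\}$ with numbers below $A^n$, most significant digit first. A *code of depth $n$* is a family $X=(X_c)_c$ of subsets of $[0,A^n)$, indexed by the constructors.

A tree is coded as follows. Follow the word $a$ from the root, stopping when the word ends or when a letter is not an argument position of the current node. Positions are numbered from 1. Put $a$ in $X_c$ if the node reached is labeled $c$.

The following notation applies to arbitrary codes.

- $\mathsf{top}\,X$ is the first constructor $c$ of the relevant sort with $0\in X_c$. If there is none, it is the first constructor of that sort.
- If $X$ has depth $n+1$, its *block* $X[j]$ is the code of depth $n$ obtained by fixing the first letter to $j$.
- $\mathsf{const}_c$ has component $c$ full and the others empty.
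- $\mathsf{node}_c(Y_1,\dots,Y_m)$ has block $Y_j$ for $1\le j\le m$ and all other blocks equal to $\mathsf{const}_c$.

Each operation acts on codes by

$$f^0(\bar X)=\mathsf{const}_c,\qquad f^{n+1}(\bar X)=\mathsf{node}_c\big(t_1^n(\bar Y),\dots,t_m^n(\bar Y)\big).\tag{2}$$

Here the rule (1) is selected by the top constructors of $\bar X$, the $\bar Y$ are the corresponding blocks of $\bar X$, and $t^n$ interprets a term by composition. By induction on $n$, the function $f^n$ maps the codes of trees $\bar x$ to the code of $f(\bar x)$.

Write $X\approx X'$ if $\mathsf{id}^nX=\mathsf{id}^nX'$. By (2), this means that the top constructors agree and, at positive depth, that the blocks at argument positions are related by $\approx$. In other words, the codes describe the same truncated tree. Define

$$\ulcorner l=r\urcorner\ :\quad l^n(\bar X)\approx r^n(\bar X)\ \text{ for all small $n$ and all codes $\bar X$ of depth $n$.}$$

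This sentence is true exactly when $l=r$ is valid.

**Lemma 1.** *Let $T$ be VP, or VNC if $\Sigma$ is incremental. Then $T$ defines the functions $f^n$ and proves (2). It also defines a truncation $\mathsf{tr}$ from depth $n+1$ to depth $n$ and proves:*

1. *$\approx$ is a congruence at each depth;*
2. *$\mathsf{tr}$ commutes with the operations up to $\approx$;*
3. *$c^{n+1}(\bar X)[j]\approx\mathsf{tr}\,X_j$ for each constructor $c$ and argument position $j$;*
4. *if $\mathsf{top}\,X=c$, then $X\approx c^n(\bar Z)$ for codes $\bar Z$ definable from $X$.*

*Proof.* We construct circuits $C_{f,n}$ for all $f$ simultaneously. The circuit $C_{f,n+1}$ has one copy of $C_{g,n}$ for each occurrence of a symbol $g$ in the terms $t_j$ of the rules for $f$, wired as those terms prescribe. A further $O(A^{n+1})$ gates, in constant depth, read the top constructors and select the result. Carrying each bit with its complement removes negations. The size is $2^{O(n)}$, so $T$ builds the circuits in $n$ iterations.

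Suppose $\Sigma$ is incremental and $f$ belongs to round $i$. A path through $C_{f,n+1}$ meets at most one copy from round $i$ and boundedly many from earlier rounds. The construction can therefore assign the gates to $O((n+1)^{i+1})$ layers.

In either case, $T$ proves that the circuits have unique evaluations, which define $f^n$. An evaluation of $C_{f,n+1}$ restricts to evaluations of its copies. This gives (2).

Let $c=\mathsf{top}\,X$. Put $\mathsf{tr}\,X=\mathsf{const}_c$ at depth 1, and $\mathsf{tr}\,X=\mathsf{node}_c(\mathsf{tr}\,X[1],\dots,\mathsf{tr}\,X[m])$ above. Define $\mathsf{pad}$, which raises the depth by one, by the same recursion, attaching fixed children to $c$ at depth 0. Both functions are definable as before. Now (1) and (2) of the lemma, together with

$$\mathsf{tr}(\mathsf{pad}\,X)\approx X,\qquad c^n(X[1],\dots,X[m])\approx\mathsf{tr}\,X,$$

follow by descent. In each case the top constructors agree, and the blocks are related by finitely many instances one depth lower. The last relation gives claim 3 by the rule for a constructor. Applied to $\mathsf{pad}\,X$, it gives claim 4. ∎

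Quantifying universally over the circuits and their evaluations makes $\ulcorner l=r\urcorner$ a $\forall\Sigma^B_0$ sentence. Extending $\Sigma$ may change the coding, but it changes this sentence only up to provable equivalence. The translations between two codings obey recursions like (2), and by descent they reflect $\approx$ and commute with the operations up to $\approx$.

### 3.5 The Main Theorem

**Theorem 2.** *Let $l=r$ be an equation between terms of a state $\Sigma$.*

*(a) If $\Sigma$ is incremental, then $l=r$ is a theorem of some incremental extension, without general functions, if and only if $\mathrm{VNC}\vdash\ulcorner l=r\urcorner$.*

*(b) The equation is a theorem of some extension, without general functions, if and only if $\mathrm{VP}\vdash\ulcorner l=r\urcorner$.*

*(c) The equation is a theorem of some extension with general functions if and only if $\mathrm{PRA}\vdash\ulcorner l=r\urcorner$. If $\Sigma$ is incremental, the extension can be chosen incremental.*

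*Proof of "only if" in (a) and (b).* We argue by induction on derivations, using Lemma 1 for the extension. A defining equation holds by (2) and claims 1–3. Equational logic is justified by claim 1, and the rule Cases by claims 1 and 4.

For coinduction, we prove all equations of $E$ together by descent. By claim 4, it suffices to compare $c(\bar l)$ and $c(\bar r)$ on codes $\bar Z$. Their top constructors agree, which settles depth 0. At depth $n+1$, claims 2 and 3 show that their $j$th blocks are equivalent to $l_j^n(\mathsf{tr}\,\bar Z)$ and $r_j^n(\mathsf{tr}\,\bar Z)$. The finite derivation of $l_j\equiv_Er_j$ relates these by congruence, earlier theorems, and finitely many instances of $E$ at depth $n$. ∎

## 4 Logic by Coinduction

We now build a library of fresh sorts and operations over $\Sigma$. Any finitely many of them lie in an extension of $\Sigma$. That extension is incremental if $\Sigma$ is, unless it contains the operation $\mathsf K_\infty$ below, which we omit when proving (a). In Sections 4 and 5, "theorem" means a theorem of such an extension, without general functions.

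### 4.1 Formulas as Terms

For a nonempty finite set $D$, the sort $\mathsf{Tree}_D$ has two constructors, $0$ and $1$, each with one argument of that sort for every $d\in D$. Level $n$ of such a tree is a subset of $D^n$. The sort $\mathsf{Tree}_1$ consists of bit streams.

We write $x_d$ for the children of an argument $x$ and specify operations by their root bit and children. The library contains the pointwise Boolean operations $\top,\bot,\neg,\wedge,\vee$. For every map $h:D\to D'$ and every state $q$ of a deterministic finite automaton over $D$, it also contains:

| Term | Sort | Root bit | Children |
|---|---|---|---|
| $h^*x$ | $\mathsf{Tree}_D$ | that of $x$ | $h^*x_{h(d)}$ at $d$ |
| $\exists_hx$ | $\mathsf{Tree}_{D'}$ | that of $x$ | $\bigvee_{h(d)=d'}\exists_hx_d$ at $d'$ |
| $[q]$ | $\mathsf{Tree}_D$ | whether $q$ accepts | $[\delta(q,d)]$ at $d$ |

On each level, $h^*$ takes preimages and $\exists_h$ takes images.

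Consider the first-order language with a sort $U_B$ for each integer $B\ge2$, where $B$ also denotes $\{0,\dots,B-1\}$. Every term of sort $\mathsf{Tree}_{B_1\times\dots\times B_k}$, open or closed, is a relation symbol on $U_{B_1},\dots,U_{B_k}$. Conversely, a formula $\varphi$ in variables of these sorts has a term $[\![\varphi]\!]$ of that tree sort:

- An atom with relation symbol $t$ becomes $h^*t$, where $h$ selects its variables.
- Equality is treated as the relation $\exists_\Delta\top$, where $\Delta$ is the diagonal.
- Connectives become Boolean operations.
- An existential quantifier becomes $\exists_\pi$, where $\pi$ is the projection that drops its variable.

A valuation of the tree variables and a level $n$ give a structure with $U_B=B^n$. In it, $\varphi$ defines level $n$ of $[\![\varphi]\!]$. Call a sentence $\sigma$ *valid* if it holds at all levels under all valuations, and *provable* if $[\![\sigma]\!]=\top$ is a theorem. An *automatic fact* is a valid sentence whose relation symbols are all constants $[q]$.

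For a set $S$ of sentences, let $\Gamma_S$ be the closure under equational logic of the theorems and the equations $[\![\sigma]\!]=\top$ with $\sigma\in S$. An *$S$-model* is any first-order structure satisfying all sentences $\sigma$ for which $[\![\sigma]\!]=\top$ belongs to $\Gamma_S$.

**Lemma 3.**

1. *If $\sigma$ holds in all $S$-models, then $[\![\sigma]\!]=\top$ belongs to $\Gamma_S$.*
2. *Every $S$-model satisfies all substitution instances of sentences in $S$ and of provable sentences. It also satisfies $\forall\bar a\,([\![\varphi]\!](\bar a)\leftrightarrow\varphi)$ for every $\varphi$.*
3. *For relation symbols $t,t'$, the equation $t=t'$ belongs to $\Gamma_S$ if and only if they denote the same relation in all $S$-models.*
4. *Automatic facts are provable.*

*Proof.* The following laws are theorems, in this order:

- the axioms of Boolean algebra;
- $h^*$ preserves the Boolean operations, $1_D^*x=x$, and $g^*h^*x=(hg)^*x$;
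- $\exists_h$ preserves $\bot$ and $\vee$;
- $x\le h^*\exists_hx$ and $\exists_hh^*y\le y$;
- $k^*\exists_hx=\exists_{h'}k'^*x$, where $h',k'$ are the projections of a nonempty pullback of $h,k$.

Each is proved by coinduction. The root bits agree, and the children are equal by earlier laws and instances of the law itself. For example, the children at $z$ in the last law reduce to

$$\bigvee_{h(d)=k(z)}k^*\exists_hx_d\qquad\text{and}\qquad\bigvee_{h(d)=k(z)}\exists_{h'}k'^*x_d.$$

These laws say that terms modulo $\Gamma_S$ form a Boolean hyperdoctrine with equality over the nonempty finite sets. Its sorts are inhabited because there are maps $1\to B$. By the soundness theorem for hyperdoctrines [12, 16], the sentences with value $\top$ are closed under first-order consequence. Gödel's completeness theorem gives claim 1.

Claim 2 holds because $[\![-]\!]$ commutes with substitution and $[\![t(\bar a)]\!]=t$ is a theorem. For claim 3, the laws make $t=t'$ interderivable with $[\![\forall\bar a\,(t(\bar a)\leftrightarrow t'(\bar a))]\!]=\top$.

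For claim 4, we follow Büchi's translation of formulas into automata [5]. Complement, product, and inverse image of automata are each justified by coinduction on a finite set of equations, such as $[q]\wedge[q']=[(q,q')]$. The subset construction uses the equations $\bigvee_{q\in Q}\exists_h[q]=[Q]$. Hence $[\![\sigma]\!]=[q]$ is a theorem for some $q$. If $\sigma$ is valid, all states $q'$ reachable from $q$ accept, and one more coinduction proves the equations $[q']=\top$. ∎

### 4.2 Passing to the Next Level

Given an $S$-model $\mathcal M$ and a case split $\gamma$, define the *successor structure* $\mathcal M^\gamma$. Its sort $U_B$ is $B\times U_B^{\mathcal M}$. The relation $t$ holds of $(d_1,a_1),\dots,(d_k,a_k)$ when $\mathcal M\models(\partial_{\bar d}t)(\bar a)$.

**Lemma 4.** *Let $S$ be a finite set of sentences that hold at level 0 under all valuations. If $\mathcal M^\gamma\models S$ for every $S$-model $\mathcal M$ and every $\gamma$, then all sentences of $S$ are provable.*

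*Proof.* By induction on $\varphi$,

$$\mathcal M^\gamma\models\varphi((d_1,a_1),\dots,(d_k,a_k))\iff\mathcal M\models(\partial_{\bar d}[\![\varphi]\!])(\bar a).$$

Atoms and connectives follow from their rules and Lemma 3. The child of $\exists_\Delta\top$ at $(d,d')$ is $\exists_\Delta\top$ if $d=d'$ and $\bot$ otherwise, which handles equality. The rule for $\exists_\pi$ splits a quantifier over $B\times U_B$ into a disjunction over $B$ of quantifiers over $U_B$.

For $\sigma\in S$, the hypothesis and Lemma 3 now put $\partial[\![\sigma]\!]=\top$ in $\Gamma_S$. The root bit of $[\![\sigma]\!]$ is 1. Coinduction therefore applies to $E=\{[\![\sigma]\!]=\top:\sigma\in S\}$. ∎

### 4.3 Reachability and Circuits

Let $<$ be the lexicographic order on $U_B$. For $k\in\mathbb N\cup\{\infty\}$, write $b\prec_ka$ if $b<a$ and their longest common prefix has fewer than $k$ nonzero digits. These relations are given by automata. The relation $\prec_0$ is empty, and $\prec_\infty$ is $<$.

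Write $s;t$ for the term expressing relational composition. The operation $\mathsf{Reach}(e)$ on $\mathsf{Tree}_{B\times B}$ has root bit 1. Its children $R_{dd'}$ are defined by recursion on $d$:

$$R_{dd'}=\begin{cases}\bot&d<d',\\ \mathsf{Reach}(e_{dd})&d=d',\\ \mathsf{Reach}(e_{dd})\,;Z_{dd'}&d>d',\end{cases}\qquad\text{where}\quad Z_{dd'}=\bigvee_{d''<d}e_{dd''};R_{d''d'}.$$

The operation $\mathsf K_k(g,i,e)$ takes unary relations $g,i$ and a binary relation $e$ on $U_B$. Let $\mathsf K_0(g,i,e)$ abbreviate the exclusive or $g\oplus i$. For $k\ge1$, the root bit is that of $g\oplus i$, and the children are

$$V_0=\mathsf K_k(g_0,i_0,e_{00}),\qquad V_d=\mathsf K_{k-1}(g_d,i'_d,e_{dd})\quad(d>0),$$
$$i'_d=\Big[\!\Big[\,i_d(a)\vee\bigvee_{d'<d}\exists b\,\big(e_{dd'}(a,b)\wedge(V_{d'}(b)\oplus g_d(a))\big)\Big]\!\Big].$$

Here $\infty-1=\infty$. The operations $\mathsf{Reach}$ and $\mathsf K_k$ with finite $k$ call themselves only on variables. Only $\mathsf K_\infty$ has nested calls.

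**Lemma 5.** *The universal closures of the following formulas are provable, where $V=\mathsf K_k(g,i,e)$:*

$$\exists a\,x(a)\to\exists a\,(x(a)\wedge\forall b<a\ \neg x(b)),\tag{3}$$
$$\mathsf{Reach}(e)(a,z)\leftrightarrow a=z\vee\exists b<a\,\big(e(a,b)\wedge\mathsf{Reach}(e)(b,z)\big),\tag{4}$$
$$V(a)\leftrightarrow g(a)\oplus\big(i(a)\vee\exists b\prec_ka\,(e(a,b)\wedge(V(b)\oplus g(a)))\big).\tag{5}$$

*Proof.* All three hold at level 0, so we apply Lemma 4. Automatic facts show that the order of $\mathcal M^\gamma$ is the lexicographic order on $B\times U_B$.

For (3), take the first $d$ for which $x_d$ is nonempty, and use the instance for $x_d$.

For (4), the right-hand side at $((d,a),(d',z))$ reads

$$(d=d'\wedge a=z)\ \vee\ Z_{dd'}(a,z)\ \vee\ \exists b<a\,(e_{dd}(a,b)\wedge R_{dd'}(b,z)).$$

If $d<d'$, it is false. If $d=d'$, then $Z_{dd'}$ is empty, and the claim is the instance for $e_{dd}$. If $d>d'$, compose both sides of that instance with $Z_{dd'}$.

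For (5), the case $k=0$ is immediate. For $k\ge1$, the relation $(d',b)\prec_k(d,a)$ holds in exactly three cases:

- $d'<d$;
- $d'=d=0$ and $b\prec_ka$;
- $d'=d>0$ and $b\prec_{k-1}a$.

The term $i'_d$ accounts for the first case. Hence (5) at $(d,a)$ is the instance of (5) for $V_d$. This is an instance of the hypothesis if $d=0$ or $k=\infty$. Otherwise it is provable by induction on $k$. ∎

When $i$ is empty and $e(a,b)$ implies $b\prec_ka$, formula (5) says that $V$ evaluates a circuit. Gate $a$ is the conjunction of its inputs if $g(a)$ holds and their disjunction otherwise. Gates without inputs provide constants.

Call an $S$-model *proper* if $U_2$ has more than one element and every element is definable without parameters. In a proper model, Lemma 3(2) shows that every relation definable with parameters is named by a term. So (3)–(5) apply to all such relations.

**Lemma 6.** *For valid sentences, it suffices to consider proper models in Lemma 3(1) and Lemma 4.*

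*Proof.* By (3), every nonempty definable set has a definable least element. By the Tarski–Vaught test, the definable elements of an $S$-model form an elementary substructure. We may pass to it, also in Lemma 4, because $\mathcal M^\gamma\models\sigma$ is equivalent to $\mathcal M\models\partial[\![\sigma]\!]$.

Next, suppose $\tau$ holds at level 0 under all valuations. Lemma 4 proves "if $U_2$ is a singleton, then $\tau$," since $U_2$ is never a singleton in a successor structure. For valid $\sigma$, this applies to both $\tau=\sigma$ and $\tau=\partial[\![\sigma]\!]$. ∎

## 5 Completeness for Well-Behaved Operations

### 5.1 Arithmetic in a Proper Model

**Lemma 7.** *Every proper model $\mathcal M$ determines a model $M$ of VNC and a small $n\ge1$ in $M$ such that $U_B$ is the ordered set $[0,B^n)$ for every $B$. The definable relations of $\mathcal M$ are exactly the relations on these sets that are coded by strings of $M$. If the library contains $\mathsf K_\infty$, then $M\models\mathrm{VP}$.*

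*Proof.* Each $U_B$ is a discrete linear order with endpoints, by automatic facts. By (3), it satisfies induction for definable properties.

*Recursion.* Digitwise pairing identifies a product of sorts with a single sort. It is an automatic fact that this bijection is strictly increasing for the componentwise order. Let $I$ be definable, and let $e$ be a definable relation leading from tuples to strictly smaller tuples in that order. By (4), the relation $V(\bar a):=\exists\bar z\,(\mathsf{Reach}(e)(\bar a,\bar z)\wedge I(\bar z))$ satisfies

$$V(\bar a)\leftrightarrow I(\bar a)\vee\exists\bar b\,(e(\bar a,\bar b)\wedge V(\bar b)).$$

So recursions of this form have definable solutions.

*Numbers.* For $B\le C$, let $\iota_C:U_B\to U_C$ be the strictly increasing automatic map that keeps all digits. Define a relation on $U_B\times U_C$ by

$$\mathit{Emb}(a,b)\leftrightarrow(a=0\wedge b=0)\vee(a,b>0\wedge\mathit{Emb}(a-1,b-1)).\tag{6}$$

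By induction, each $a$ has exactly one image, and this image is at most $\iota_C(a)$. The resulting map preserves zero and successor, so it embeds $U_B$ as an initial segment. By induction it is the only such definable map, so these embeddings compose.

The numbers of $M$ are the union of the $U_B$ along these embeddings. Its strings are the definable subsets of the $U_B$.

*Addition.* Addition of base-$B$ numerals is an automatic partial operation. Its usual laws, including

$$\mathit{Add}(a,b,z)\leftrightarrow(b=0\wedge z=a)\vee(b,z>0\wedge\mathit{Add}(a,b-1,z-1)),\tag{7}$$

are automatic facts. By induction, the embeddings preserve it. For $a,b\in U_B$, the sum $\iota_{2B}(a)+\iota_{2B}(b)$ exists, since no carries occur. It bounds $a+b$, so addition is total on $M$.

*Multiplication.* On each $U_B$, use the recursion

$$\mathit{Mul}(a,b,z)\leftrightarrow(b=0\wedge z=0)\vee\big(b>0\wedge\exists z'\,(\mathit{Mul}(a,b-1,z')\wedge\mathit{Add}(z',a,z))\big).\tag{8}$$

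By induction on $b$, these relations are compatible partial functions. Suppose $a\cdot b$ exists. Induction up to $b$, inside a sufficiently large $U_C$, gives two facts. First, $a'\cdot b'$ exists for all $a'\le a$ and $b'\le b$. Second, $(ka)\cdot(kb)=k^2(a\cdot b)$ for each standard $k$, where standard multiples are iterated sums.

Call $u\in U_2$ a *unit word* if it has exactly one digit 1. The following are automatic facts at positive levels:

- The least unit word is 1, and $\iota_B(1)=1$.
- The unit word following $u$, if any, is $2u$, and $\iota_B(2u)=B\,\iota_B(u)$.
- If $v$ is the greatest unit word, then $\max U_B=(B-1)\iota_B(v)+(\iota_B(v)-1)$.

Induction on unit words gives $\iota_B(u)\cdot\iota_B(u)=\iota_{B^2}(u)$. Hence the square of $B\,\iota_B(v)$ exists, and so do all products of elements of $U_B$. Thus multiplication is total.

*Comprehension.* The basic axioms of $\mathrm V^0$ follow from the recursions and the order facts. String lengths exist by (3). A $\Sigma^B_0$ formula with fixed parameters, considered below a fixed bound, is evaluated inside a single $U_C$. There it defines a string. Hence $M\models\mathrm V^0$, and pairing in $M$ codes the definable relations of any arity.

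By induction in $M$, the unit words are the numbers $2^j$ with $j<n$, where $v=2^{n-1}$, and $\iota_B(2^j)=B^j$. Therefore $U_B=[0,B^n)$.

*Circuits.* Every circuit of $M$ fits in some $U_B$. If $\mathsf K_\infty$ is available, (5) evaluates it, so $M\models\mathrm{VP}$.

It remains to obtain VNC from the finite $\mathsf K_k$. If $n$ is standard, $M$ is the standard model. Otherwise, take a circuit with gates below $a\le2^{jn}$ and at most $|a|^k$ layers, where $j\ge1$ and $k$ are standard. Put

$$\kappa=k+1,\qquad m=\lfloor n/(2\kappa)\rfloor,\qquad B=4^j.$$

Then $a\le B^{n-\kappa m}$. Since $m$ is nonstandard, $|a|^k<m^\kappa$. If gate $x$ lies in the layer with base-$m$ digits $\ell_1\dots\ell_\kappa$, give it the address

$$\sum_{i=1}^{\kappa}B^{\,n-im+\ell_i}+x\ \in U_B.$$

This assignment is definable and injective.

Let $w'$ be an address in an earlier layer than the address $w$. Let $i$ be the first digit at which the layers differ. Write $p_1>\dots>p_i$ for the first $i$ powers of $B$ in the sum for $w$, and put $s=p_1+\dots+p_{i-1}$. Then

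$$s\le w'<s+p_i\le w\qquad\text{and}\qquad w-(s+p_i)<p_i.$$

For each $i\le\kappa$, it is an automatic fact that these conditions imply $w'\prec_\kappa w$, because the common prefix has exactly $i-1$ nonzero digits. All wires therefore respect $\prec_\kappa$, and $\mathsf K_\kappa$ evaluates the circuit. ∎

### 5.2 Connecting Operations with Their Arithmetizations

The last library operations depend on the declaration of $\Sigma$. For each of its sorts and each constructor $c$ of $\Sigma$, the operation $\mathsf{code}_c$ maps that sort to $\mathsf{Tree}_A$. On $c'(y_1,\dots,y_m)$, its root bit tells whether $c=c'$. Its child at $j$ is $\mathsf{code}_c(y_j)$ for $1\le j\le m$. Its other children are $\top$ if $c=c'$ and $\bot$ otherwise. Level $n$ of the family $\mathsf{code}(x)=(\mathsf{code}_c(x))_c$ is then the depth-$n$ code of $x$.

Conversely, for each sort, $\mathsf{dec}$ takes a family of trees. It outputs the first constructor of that sort whose tree has root bit 1, with the same default as $\mathsf{top}$. In argument $j$, it continues on the $j$th children. Coinduction proves

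$$\mathsf{dec}(\mathsf{code}(x))=x\qquad\text{and}\qquad\mathsf{id}\,x=x.\tag{9}$$

We also need to express bounded arithmetic by sentences. Let $\theta(N,\bar X,W)$ be a $\Sigma^B_0$ formula, where $\bar X\subseteq[0,N)$ and $\theta$ bounds $W$ by a power of $N$. Choose a power $B$ of $A$ so large that, for $N=A^m$ with $m\ge1$, both $N$ and all numbers met in evaluating $\theta$ are below $B^m$.

Treat $\mathit{Emb}$, $\mathit{Add}$, and $\mathit{Mul}$ as tree variables. Let $\mathit{Arith}$ say that $U_A$ is not a singleton and that these variables satisfy (6)–(8) on $U_A$ and $U_B$. Translate $\theta$ into a sentence $\hat\theta$ as follows. Numbers and $W$ live on $U_B$, with arithmetic given by $\mathit{Add}$ and $\mathit{Mul}$. The relations $\bar X$ live on $U_A$ and are read through $\mathit{Emb}$. The number $N$ is the least element outside the range of $\mathit{Emb}$.

Suppose that $U_A$ and $U_B$ are the ordered sets $[0,A^m)$ and $[0,B^m)$ of a model of $\mathrm V^0$, with $m\ge1$, and that all relations are coded by strings. Induction in that model shows:

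> (∗) $\mathit{Arith}$ holds exactly when its three variables have their intended values. In that case, $\hat\theta$ is equivalent to $\theta(A^m,\bar X,W)$.

**Lemma 8.** *Let $T$ be VNC in case (a) and VP in case (b). In every proper $\emptyset$-model, with $M$ and $n$ as in Lemma 7, each $\Sigma$-term $t(\bar x)$ satisfies*

$$\mathsf{code}(t)=t^n(\mathsf{code}(\bar x)).\tag{10}$$

*Proof.* For each operation $f$ of $\Sigma$, let $\exists W\,\theta_f(A^n,\bar X,Y,W)$ be the $\Sigma^B_1$ definition of $Y=f^n(\bar X)$ in $T$. Let $\sigma_f$ be the sentence

$$\mathit{Arith}\wedge\hat\theta_f(\mathsf{code}(\bar x),Y,W)\ \to\ Y=\mathsf{code}(f(\bar x)).$$

Here $W$ and the components of $Y$ are tree variables, and the conclusion abbreviates equality of relations. The sentence is valid: $\mathit{Arith}$ fails at level 0, and (∗) applies at all other levels. Let $S$ be the finite set of all $\sigma_f$.

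Take a proper $S$-model $\mathcal M$ and any terms $\bar s$. Since $M\models T$, the value $f^n(\mathsf{code}(\bar s))$ and a witness $W$ exist in $M$. They are named by terms, as are the intended arithmetic relations. Substituting all these terms into $\sigma_f$ gives

$$\mathsf{code}(f(\bar s))=f^n(\mathsf{code}(\bar s)).$$

By induction on terms, (10) holds in every proper $S$-model.

It remains to show that $S$ is provable, for then every $\emptyset$-model is an $S$-model. We use Lemmas 4 and 6. In $\mathcal M^\gamma$, identify $(d,a)\in B\times U_B$ with $dB^n+a$, and likewise for $A$. This presents $\mathcal M^\gamma$ inside $M$ in the form required by (∗), with $m=n+1$.

Write $\mathsf{code}^\gamma(t)$ for the interpretation of $\mathsf{code}(t)$ in $\mathcal M^\gamma$. If $t$ unfolds to $c(\partial_1t,\dots,\partial_mt)$, the rules for $\mathsf{code}$ give

$$\mathsf{code}^\gamma(t)=\mathsf{node}_c(\mathsf{code}(\partial_1t),\dots,\mathsf{code}(\partial_mt)).\tag{11}$$

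Let $f(\bar x)$ unfold to $c(t_1,\dots,t_m)$, over the variables $\bar y$ introduced by $\gamma$. Then, in $M$,

$$\begin{aligned}f^{n+1}(\mathsf{code}^\gamma(\bar x))&=\mathsf{node}_c\big(t_1^n(\mathsf{code}(\bar y)),\dots,t_m^n(\mathsf{code}(\bar y))\big)&&\text{by (11) and (2)}\\&=\mathsf{node}_c\big(\mathsf{code}(t_1),\dots,\mathsf{code}(t_m)\big)&&\text{by (10) in }\mathcal M\\&=\mathsf{code}^\gamma(f(\bar x))&&\text{by (11).}\end{aligned}$$

If the premise of $\sigma_f$ holds in $\mathcal M^\gamma$, then (∗) identifies $Y$ with the left-hand side. Hence $\mathcal M^\gamma\models\sigma_f$. ∎

*Proof of "if" in Theorem 2(a) and (b).* Suppose $T\vdash\ulcorner l=r\urcorner$. Then $l=r$ is valid. By Lemmas 7 and 8, every proper $\emptyset$-model satisfies

$$\mathsf{code}(\mathsf{id}\,l)=\mathsf{id}^n(l^n(\mathsf{code}(\bar x)))=\mathsf{id}^n(r^n(\mathsf{code}(\bar x)))=\mathsf{code}(\mathsf{id}\,r).$$

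By Lemmas 6 and 3, each equation $\mathsf{code}_c(\mathsf{id}\,l)=\mathsf{code}_c(\mathsf{id}\,r)$ is a theorem. Applying $\mathsf{dec}$ and (9) yields $l=r$. ∎

## 6 General Functions

*Proof of "only if" in Theorem 2(c).* We interpret the calculus in $\mathrm{RCA}_0$, which is conservative over PRA for $\Pi^0_2$ sentences [23, Section IX.3]. Trees are represented by sets.

Each symbol receives a primitive recursive modulus $\mu$ and a primitive recursive sequence of finite tables. Table $n$ gives the first $n$ layers of the output from the first $\mu(n)$ layers of the inputs. For operations of the state, take $\mu(n)=n$ and the tables given by (2).

For a general function, let $\nu(n)\ge n$ be a common monotone modulus for the earlier terms in its definition. Put

$$\mu(0)=0,\qquad\mu(n+1)=1+\nu(\mu(n)+n+1).$$

Its calls occur under a constructor and well-behaved operations. Table $n+1$ can therefore be computed from table $n$ and the tables of earlier symbols. By induction on $n$, the tables are coherent. They define a total function on trees satisfying its equations.

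Equational logic and case analysis are sound in this interpretation. For coinduction, consider the statement that all equations of $E$ hold in the first $n$ layers for all arguments. The moduli make it equivalent to a primitive recursive predicate of $n$, and the premise of the rule supplies the induction step. So $\mathrm{RCA}_0$ proves every theorem. For terms of $\Sigma$, it then proves $\ulcorner l=r\urcorner$, since every truncated tree extends to a tree. Conservativity finishes the proof. ∎

For the converse, we iterate the example of Section 2.3. Put $\mathsf{slow}_0=\mathsf{fast}_0=\mathsf{id}$ and

$$\mathsf{slow}_{k+1}(\beta::y)=\beta::0::\mathsf{slow}_k(\mathsf{slow}_{k+1}\,y),$$
$$\mathsf{fast}_{k+1}(\beta::y)=\beta::\mathsf{fast}_{k+1}(\mathsf{fast}_k(\mathsf{tail}\,y)).$$

Each $\mathsf{slow}_{k+1}$ is well behaved and forms a round without nested calls. The $\mathsf{fast}_{k+1}$ are general functions.

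**Lemma 9.** *For every $k$, the equation $\mathsf{fast}_k(\mathsf{slow}_k\,x)=x$ is a theorem.*

*Proof.* The case $k=0$ follows from (9). The theorem for $k$ and the definitions give

$$\mathsf{fast}_{k+1}(\mathsf{slow}_{k+1}(\beta::y))=\beta::\mathsf{fast}_{k+1}(\mathsf{slow}_{k+1}\,y),$$

so coinduction applies. ∎

The stream $\mathsf{slow}_k\,x$ has entry $i$ of $x$ at position $\alpha_k(i)$ and zeros elsewhere, where

$$\alpha_0(i)=i,\qquad\alpha_{k+1}(0)=0,\qquad\alpha_{k+1}(i+1)=2+\alpha_k(\alpha_{k+1}(i)).$$

These strictly increasing functions form an Ackermann hierarchy. Indeed, $\alpha_1(i)=2i$, $\alpha_2(i)=2^{i+1}-2$, and $\alpha_{k+1}(2i)$ bounds the $i$-fold iterate of $\alpha_k$ at $i$. We use the standard fact that a model of EA in which all finite levels of the Ackermann hierarchy are total expands to a model of PRA (see [24]).

*Proof of "if" in Theorem 2(c).* Suppose $\mathrm{PRA}\vdash\ulcorner l=r\urcorner$. Let $T$ be VNC if $\Sigma$ is incremental, and VP otherwise. Consider the bit stream

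$$s=\Big[\!\Big[\,\forall a\bigwedge_c\big(\mathsf{code}_c(l)(a)\leftrightarrow\mathsf{code}_c(r)(a)\big)\Big]\!\Big].$$

By the laws in Lemma 3 and by (9), the equations $l=r$ and $s=\top$ are interderivable in equational logic from theorems of the library. The soundness argument of Section 3.5 gives $\mathrm{PRA}\vdash\ulcorner s=\top\urcorner$.

We claim that $T\vdash\ulcorner\mathsf{sl}(s)=\mathsf{sl}(\top)\urcorner$ for some finite composition $\mathsf{sl}$ of the $\mathsf{slow}_k$. Given such a composition, let $\alpha$ be the corresponding composition of the $\alpha_k$.

Below a small bound, $T$ defines the table of each $\alpha_k$ by iteration. By descent, it proves that a constructor shifts the entries of a coded stream. Then, for each $k$ in turn, it proves the description of $\mathsf{slow}_k$ given above. Together with Lemma 1(2), this shows in $T$:

> If $\ulcorner\mathsf{sl}(s)=\mathsf{sl}(\top)\urcorner$ fails, then $s=\top$ fails at some depth $n$ for which $\alpha(n)$ exists and is small.

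Suppose the claim is false. Any finitely many compositions $\alpha$ are dominated by a single one. By compactness, some model of $T$ has a counterexample to $s=\top$ at a depth $n$ such that every $\alpha(n)$ exists and is small. This $n$ is nonstandard, because the equation is valid and $T$ verifies it at each standard depth.

Following Parikh [15], take the cut of all numbers bounded by some $\alpha(n)$. It is closed under every $\alpha_k$, hence under addition, multiplication, and exponentiation. It inherits bounded induction, so it expands to a model of PRA. The counterexample and its circuit evaluations have length $2^{O(n)}$, so they are coded by numbers in the cut. This contradicts $\mathrm{PRA}\vdash\ulcorner s=\top\urcorner$ and proves the claim.

By part (a) or (b), $\mathsf{sl}(s)=\mathsf{sl}(\top)$ is a theorem of an extension, which is incremental if $\Sigma$ is. Lemma 9 cancels $\mathsf{sl}$. We obtain $s=\top$ and hence $l=r$. ∎

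## 7 Consequences

Theorem 2 refers only to sentences of the form $\ulcorner l=r\urcorner$. Up to provable equivalence, these are all the $\forall\Sigma^B_0$ sentences.

**Proposition 10.** *For every $\forall\Sigma^B_0$ sentence $\pi$, there is an equation $e_\pi$ over an incremental state such that $\mathrm{VNC}\vdash\pi\leftrightarrow\ulcorner e_\pi\urcorner$. Its sides are bit-stream terms with tree variables.*

*Proof.* Let $\pi$ be $\forall\bar a\,\forall\bar X\,\psi$, and let $\theta(N,\bar X)$ be $\forall\bar a<N\,\psi$. Using the translation of Section 5.2 with $A=2$, let $e_\pi$ be $[\![\mathit{Arith}\to\hat\theta]\!]=\top$.

By descent, VNC proves that the Boolean operations, $h^*$, $\exists_h$, and $<$ have their intended meaning on the last level of a code. Every subset of a level occurs in some code. By Lemma 1(2) and (∗), the sentence $\ulcorner e_\pi\urcorner$ therefore says that $\theta(2^n,\bar X)$ holds for all small $n\ge1$ and all $\bar X\subseteq[0,2^n)$. The powers of two are cofinal, so this is equivalent to $\pi$. ∎

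**Corollary 11.**

1. *Some equation over an incremental state is provable with general functions, but is not provable without them in any extension.*
2. *Some valid equation over an incremental state is not provable in any extension, even with general functions.*
3. *The following are equivalent: (i) every equation over an incremental state that is provable without general functions is so provable in an incremental extension; (ii) VP and VNC have the same $\forall\Sigma^B_0$ theorems.*

*Proof.* For claim 1, take $e_\pi$ with $\pi=\mathrm{Con}(\mathrm{EA})$. PRA proves $\pi$ [11]. By Gödel's second incompleteness theorem, EA does not, and hence neither does VP. For claim 2, take $\pi=\mathrm{Con}(\mathrm{PRA})$. Claim 3 follows from Theorem 2(a, b) and Proposition 10. ∎

The proofs also show that the auxiliary definitions can be fixed in advance. The library depends only on the declaration of $\Sigma$. Yet it proves every equation of $\Sigma$ that any other finite collection of well-behaved operations can prove.

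## 8 Related Work

**Up-to techniques.** Coinduction up to context comes from process algebra [20] and is justified abstractly by distributive laws [26]. Our calculus is a finite, many-sorted rendering of the framework of Blanchette, Popescu, and Traytel [3], whose well-behaved operations were later named friends [2]. Pous and Rot [17] show that, for polynomial functors, the operations definable by distributive laws are the causal ones. Recursion (2) is a coded form of their induced action on the final sequence. Their theorems concern definability and soundness, with no finiteness condition on proofs.

**Equational coinduction.** The closest proof systems are circular coinduction [19], particularly with special contexts [14, 27], and the bisimulations up to substitution of Bonchi, van Bussel, Lee, and Rot [4]. Our unfolding of open terms is essentially the one used there. We know of no earlier characterization of the theorems of such a system by a theory of arithmetic. Roşu [18] classifies the complexity of validity for stream equations. Leivant and Ramyaa [13] characterize the functions that are provably productive in a weak coinductive theory.

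**Arithmetic and cyclic proofs.** Cook's PV [8] is itself an extensible equational calculus, based on recursion on finite strings with explicit size bounds. Theorem 2(b) reaches its universal consequences using corecursion without size annotations. Cyclic proofs have been compared with induction for Peano arithmetic [1, 22], for its fragments [10], and for equational PRA [21]. Those systems start with natural numbers and arithmetic, which our completeness proof has to construct. Takeda and Yokoyama [25] study theorems about bisimulations in second-order arithmetic.

**Techniques.** We use the algebraic treatment of quantifiers due to Lawvere [12], Büchi's automata constructions [5], the circuit axioms of Cook and Nguyen [9], and Parikh's cut argument [15]. What we add is the derivation of induction and circuit evaluation by coinduction on levels, the resulting models of arithmetic, and the use of cancellable delays to reach PRA.

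## 9 Conclusion

For finitely specified well-behaved operations, and with auxiliary codatatypes allowed, unfolding and rewriting prove exactly the equations that VNC, VP, or PRA proves. The three cases use the same proof rules and differ only in their definitional principles. Whether nested calls add strength is equivalent to a conservativity question in bounded arithmetic. Functions that are not well behaved do add strength, although they can never surround a coinduction hypothesis.

Our completeness proofs use auxiliary trees whose branching depends on the arithmetic proof. We have not determined the strength of the calculus when confined to one codatatype. Infinite label types and mixed recursive–corecursive definitions also remain to be studied.
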